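\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The limits of exact solvability in the DLN]{The limits of exact solvability for entropic regularization in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A05, 34M15, 37N40, 68T07}
\keywords{Deep linear network, Integrability, Differential transcendence}

\begin{abstract}
Chen, Kotwal and Menon integrated the gradient flow of the free energy $F_\beta=E-\beta^{-1}S_N$ of the deep linear network when $E$ is a Schatten energy and all singular values are equal. We determine when this flow can be integrated for general initial data. We call a flow exactly solvable if it has a complete set of differentially algebraic first integrals. This class contains the Liouvillian functions and their compositions with hypergeometric, elliptic and Painlev\'e functions.

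Let the depth $N\ge2$ and the width $d\ge2$ be finite. For the Schatten energy with exponent $p\ge1$, the flow is exactly solvable if and only if $(N,d)=(2,2)$ or $(N,d,p)=(2,3,1)$. We give the first integrals in these cases. For $d\ge4$ the flow is not exactly solvable for any real-analytic loss on the space of matrices, including the losses of matrix sensing and matrix completion. For $N=2$ and $p=1$ we also find a relaxation law that is exact at every width: the Bures--Hall density of the singular values is multiplied by $e^{-d(d-2)t}$.
\end{abstract}

\maketitle

\section{Overview}

\subsection{Background}
The deep linear network (DLN) of depth $N$ and width $d$ writes a $d\times d$ matrix $X$ as a product of $N$ factors. From balanced initial data, training moves $X$ by a gradient flow for a Riemannian metric $g^N$~\cite{ACH,BRTW}. Menon and Yu~\cite{MY} computed the logarithm of the volume of the set of balanced factorizations of $X$. Up to an additive constant, this entropy is
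\begin{equation}
S_N(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}},
\end{equation}
where $\sigma_1,\dots,\sigma_d$ are the singular values of $X$.

Write $\mathbb M_d$ for the real $d\times d$ matrices and $\mathfrak M_d$ for the invertible ones. Chen, Kotwal and Menon~\cite{CKM} regularize a loss $E$ by forming the free energy $F_\beta=E-\beta^{-1}S_N$. Its gradient flow on $(\mathfrak M_d,g^N)$ is
\begin{equation}\label{eq:flow}
\dot X=-\mathcal A_{N,X}\,dF_\beta(X),\qquad
\mathcal A_{N,X}P=\sum_{k=1}^N(XX^T)^{\frac{N-k}N}P\,(X^TX)^{\frac{k-1}N}.
\end{equation}
Throughout, $N\ge2$ and $d\ge2$ are integers and $0<\beta<\infty$.

Energies that depend only on the singular values are proposed in~\cite{CKM} as a solvable benchmark. The main examples are the Schatten energies $E_p=p^{-1}\sum_i\sigma_i^p$ with $p\ge1$. For these, all singular values of a minimizer equal
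\[
\sigma_\star=\Big(\frac{(d-1)(N-1)}{2N\beta}\Big)^{1/p},
\]
and \cite[Theorem~1.7]{CKM} integrates the flow on the ray $\sigma_1=\dots=\sigma_d$ by a hypergeometric function. Off this ray, the rates in~\cite{CKM} come from linearization.

There are reasons to hope for more. Without the entropy, the singular values for $E_p$ evolve independently, and the quadratic loss has well-known explicit solutions~\cite{SMG}. The entropy was modelled on random matrix theory, where the noiseless Dyson flow $\dot x_i=-x_i+\sum_{k\ne i}(x_i-x_k)^{-1}$ is solvable in every dimension, because the coefficients of $\prod_i(x-x_i)$ obey a linear equation. A version for singular values, driven by orbit volume, is studied in~\cite{CM}. We show that for the DLN with $p\ge1$ the hope is realized in exactly two cases.

\subsection{Exact solvability}
To rule out a formula we must say which formulas are allowed. We use a large class.

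\begin{definition}\label{def:solvable}
An analytic function $f(x_1,\dots,x_m)$ is \emph{differentially algebraic} if for each $k$ there is a nonzero complex polynomial $P_k$ such that
\[
P_k(f,\partial_kf,\dots,\partial_k^{r}f)=0 .
\]
An analytic vector field in $m$ variables is \emph{exactly solvable} if, on some nonempty open set, it has $m-1$ differentially algebraic first integrals whose differentials are linearly independent over $\mathbb C$.
\end{definition}

Algebraic functions, exponentials, logarithms, elliptic functions, and hypergeometric and Painlev\'e functions with fixed parameters are all differentially algebraic. The class is closed under arithmetic, composition, inversion, and integration of closed one-forms (Lemma~\ref{lem:closure}). It therefore contains the Liouvillian functions in the sense of~\cite{Singer}. The definition concerns only the orbits. A differentially algebraic formula for the solution in terms of time and initial data implies exact solvability, by elimination of the time.

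\begin{definition}
An energy $E$ is \emph{admissible} if it is real-analytic on $\mathfrak M_d$ and every derivative of positive order of $X\mapsto E(\varepsilon X)$ tends to zero, locally uniformly on $\mathfrak M_d$, as $\varepsilon\downarrow0$.
\end{definition}

Every real-analytic function on $\mathbb M_d$ is admissible. This covers matrix sensing and matrix completion with arbitrary data. The energies $E_p$ with $p>0$ are admissible, and so are sums of admissible energies.

\begin{theorem}\label{thm:any}
If $d\ge4$, the flow \eqref{eq:flow} is not exactly solvable for any admissible energy $E$.
\end{theorem}

The obstruction lies in the entropy, so no symmetry of the loss can remove it.

\subsection{The Schatten energies}
For the energies of \cite[Theorem~1.7]{CKM} we obtain a complete classification. It shows in particular that Theorem~\ref{thm:any} becomes false if $d\ge4$ is replaced by $d\ge3$.

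\begin{theorem}\label{thm:schatten}
Let $E=E_p$ with $1\le p<\infty$. The flow \eqref{eq:flow} is exactly solvable if and only if
\[
(N,d)=(2,2)\qquad\text{or}\qquad(N,d,p)=(2,3,1).
\]
\end{theorem}

\begin{remark}[Infinite depth]\label{rem:inf}
In the limit $N=\infty$ of \cite[Remark~1.4]{CKM}, the flow of the singular values for $E_p$ is not exactly solvable for any $d\ge2$ and $p>0$. The proof is in Section~\ref{sec:inf}.
\end{remark}

\subsection{Exact relaxation laws}
The exponent $p=2/N$ corresponds to weight decay on the factors. For this exponent several algebraic functions of the singular values evolve by pure exponentials. Put $a_i=\sigma_i^{2/N}$.

\begin{theorem}\label{thm:laws}
Let $E=E_{2/N}$. Along every solution of \eqref{eq:flow}, the quantity $R=\sum_ia_i-d\sigma_\star^{2/N}$ satisfies $R(t)=e^{-2t}R(0)$. Moreover:
\begin{enumerate}
\item If $N=2$, then $B(t)=e^{-d(d-2)t}B(0)$, where
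\[
B=\prod_i\sigma_i^{-1/2}\prod_{i<j}\frac{(\sigma_i-\sigma_j)^2}{\sigma_i+\sigma_j}.
\]
\item If $N=2$ and $d=3$, then $I_{ij}(t)=e^{-t/2}I_{ij}(0)$, where
\[
I_{ij}=\big(\sigma_i^{-2}-\sigma_j^{-2}\big)\,
\frac{(\sigma_1\sigma_2\sigma_3)^{5/4}}{\sqrt{(\sigma_1+\sigma_2)(\sigma_1+\sigma_3)(\sigma_2+\sigma_3)}} .
\]
\item If $N\ge3$ and $d=2$, then $H(t)=e^{2(N-2)t}H(0)$, where
\[
H=\frac{(N-2)(a_1^N-a_2^N)-Na_1a_2(a_1^{N-2}-a_2^{N-2})}{(a_1a_2)^{N-1}} .
\]
\end{enumerate}
\end{theorem}

The function $B$ is the unnormalized eigenvalue density of the Bures--Hall ensemble~\cite{Hall}. For $N=2$ and $p=1$, the local rates of \cite[Theorem~1.3]{CKM} are $\rho_{\mathbf 1}=-2$ and $\rho_\perp=-(d-2)/(d-1)$. Thus $R$ and $B^{1/(d(d-1))}$ evolve at exactly these rates from all initial data. In case (2), the functions $R,I_{12},I_{23}$ are coordinates near the equilibrium in which the flow is linear. Case (3) has $p<1$, so it lies outside Theorem~\ref{thm:schatten}. It shows that at width two every depth has an admissible energy with an exactly solvable flow.

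\subsection{Organization of the paper}
Section~\ref{sec:da} shows that exact solvability passes to invariant subspaces, quotients and scaling limits. Section~\ref{sec:mono} gives a test for planar systems that reduces to two beta integrals. Theorem~\ref{thm:any} is proved in Section~\ref{sec:any}. The negative half of Theorem~\ref{thm:schatten} is proved in Section~\ref{sec:schatten}. Its positive half and Theorem~\ref{thm:laws} are proved in Section~\ref{sec:exact}. Section~\ref{sec:disc} records what remains open.

\section{Differentially Algebraic First Integrals}\label{sec:da}

\subsection{Overview}
We collect the operations used to reduce \eqref{eq:flow} to a planar system. Lemma~\ref{lem:closure} is standard. Lemma~\ref{lem:inherit}(4) is an elementary counterpart of the specialization theorem of Casale and Davy~\cite{CD} for Galois groupoids.

\begin{lemma}\label{lem:closure}
A function is differentially algebraic if and only if it and its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb C$. The class is closed under arithmetic, composition, inversion of local diffeomorphisms, and integration of closed one-forms.
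\end{lemma}

\begin{lemma}\label{lem:inherit}
Let $V$ be an exactly solvable analytic vector field on a connected open subset of $\mathbb R^m$ or $\mathbb C^m$. Assume that none of the vector fields below vanishes identically.
\begin{enumerate}
\item If $\ell$ is a linear function and $V\ell(x_0)\ne0$, then the flow $\Psi(\tau,x)$ of $V/V\ell$ is differentially algebraic near $(0,x_0)$, with polynomials that do not depend on $x_0$. Conversely, a vector field with one such differentially algebraic flow is exactly solvable near $x_0$.
\item The restriction of $V$ to an invariant affine subspace is exactly solvable near each point where it is nonzero.
\item Let $\pi$ be a locally defined, differentially algebraic submersion. If $d\pi(V)$ is a nonvanishing multiple of $W\circ\pi$ for an analytic vector field $W$, then $W$ is exactly solvable.
\item Let $L_\varepsilon$ be invertible affine maps that act on each coordinate separately. If constant multiples of the pullbacks $L_\varepsilon^*V$ converge on a ball, with all derivatives, to an analytic field $V_0$, then $V_0$ is exactly solvable.
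\end{enumerate}
\end{lemma}

\subsection{The flow of the singular values}
The vector field in \eqref{eq:flow} is real-analytic on $\mathfrak M_d$ when $E$ is. Indeed, $\mathcal A_{N,X}$ is analytic in $X$, and its eigenvalues \cite[Lemma~2.1]{CKM} give
\[
S_N=\tfrac14\log\det\mathcal A_{N,X}-\tfrac12\big(1-\tfrac1N\big)\log|\det X|+\text{const}.
\]
For $E=E_p$ and for $E=0$ the singular vectors do not move \cite[\S1.3]{CKM}. Set
\[
n=N-1,\qquad q=\frac{Np}2,\qquad \Phi(r)=1+r+\dots+r^{n},\qquad
\psi(r)=\frac{r\Phi'(r)}{\Phi(r)} .
\]
Then $\psi(0)=0$ and $\psi(r)+\psi(1/r)=n$. In the variables $a_i=\sigma_i^{2/N}$, the system in \cite[Lemma~7.1]{CKM} becomes
\begin{equation}\label{eq:a0}
\dot a_i=-2a_i^q+\frac2{N\beta}\sum_{k\ne i}\psi(a_i/a_k).
\end{equation}
Rescaling $a$ and $t$ by constants gives
\begin{equation}\label{eq:a}
\dot a_i=-a_i^q+\sum_{k\ne i}\psi(a_i/a_k).
\end{equation}
For $E=0$ we obtain the \emph{entropy flow}
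\begin{equation}\label{eq:ent}
\dot a_i=\sum_{k\ne i}\psi(a_i/a_k).
\end{equation}
This vector field is rational, so it is holomorphic on a connected dense open subset of $\mathbb C^d$. For $N=2$ it also arises as a mean curvature drift in Bures--Wasserstein geometry~\cite{Huang}.

\begin{lemma}\label{lem:sv}
The flow \eqref{eq:flow} with $E=E_p$ is exactly solvable if and only if \eqref{eq:a} is. The same holds for $E=0$ and \eqref{eq:ent}.
\end{lemma}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Finite transcendence degree forces an algebraic relation among $f,\partial_kf,\partial_k^2f,\dots$ for each $k$. Conversely, choose $P_k$ of least order $r_k$, and then of least degree. Its derivative in the last variable does not vanish at $f$. Differentiating the relation therefore expresses $\partial_k^{r_k+1}f$ rationally in $f,\dots,\partial_k^{r_k}f$. By induction on the total order, every derivative of $f$ is rational in the finitely many $\partial^\nu f$ with $\nu_k\le r_k$ for all $k$.

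The derivatives of $f\circ g$ are polynomials in the functions $(\partial^\nu f)\circ g$ and $\partial^\nu g$. Algebraic relations survive composition, so both families have finite transcendence degree. Arithmetic is a special case of composition. The derivatives of $g^{-1}$ of positive order are rational in the functions $(\partial^\nu g)\circ g^{-1}$. A primitive of a closed form adds one generator to the field.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
(1) In the real case, extend $V$ and its first integrals to connected complex neighborhoods of their domains. The set $\{V\ell\ne0\}$ is then connected and dense. At one of its points, $\ell$ and the $m-1$ first integrals form a chart. In this chart $\Psi$ translates the first coordinate by $\tau$, so $\Psi$ is differentially algebraic by Lemma~\ref{lem:closure}. The polynomial identities continue analytically along $\{0\}\times\{V\ell\ne0\}$. For the converse, $x\mapsto\Psi(\ell(x_0)-\ell(x),x)$ is a submersion onto a hyperplane and is constant on orbits.

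(2) Restrict $\Psi$ to the subspace and use (1).

(3) Complete $\pi$ to a chart by adding linear functions. By (1) and Lemma~\ref{lem:closure}, $V$ is exactly solvable in this chart. Let $\ell$ be a component of $\pi$ with $W\ell\ne0$. The flow of $V/V\ell$ projects to the flow of $W/W\ell$, so (1) applies.

(4) Shrink the ball and choose a coordinate $\ell$ with $V_0\ell\ne0$. Let $\Psi^\varepsilon$ and $\Psi^0$ be the flows in (1) for $L_\varepsilon^*V$ and $V_0$. Each component of $\Psi^\varepsilon$ is obtained from the same component of $\Psi$ by affine changes of its value and of each variable. It therefore satisfies identities as in Definition~\ref{def:solvable} whose orders and degrees do not depend on $\varepsilon$. Normalize the coefficient vectors of these polynomials to have length one, and pass to a subsequence along which they converge. Since $\Psi^\varepsilon\to\Psi^0$ with all derivatives, $\Psi^0$ satisfies the limiting identities, which are nontrivial.
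\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sv}]
Each component of $\mathfrak M_d$ contains an invariant set $\{Q\diag(\sigma):\sigma_i>0\}$ with $Q$ a fixed orthogonal matrix. Lemma~\ref{lem:inherit}(2) and (3) give one implication. For the other, the singular value decomposition provides algebraic coordinates near a matrix with simple singular values. The $d(d-1)$ coordinates of the singular vectors are first integrals. Together with $d-1$ first integrals for the singular values, they give the required $d^2-1$.
\end{proof}

\section{A Monodromy Obstruction}\label{sec:mono}

\subsection{Overview}
We expand the general solution of a scalar equation about a known solution, and continue the coefficients around loops. Using higher variational equations in this way follows Morales-Ruiz, Ramis and Sim\'o~\cite{MRS}; see \cite{CW} for irreducibility and \cite{ALMP} for planar fields. We give a direct version that allows irrational exponents. It combines two classical ideas: the commutator calculus for germs tangent to the identity \cite[\S6]{IY}, and Hurwitz's argument~\cite{Hurwitz} that a series solution of an algebraic differential equation is determined by finitely many terms.

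Fix $\kappa>0$ and let $\Lambda=\{j+k\kappa:j,k\in\mathbb Z_{\ge0}\}\setminus\{0\}$. Let $\omega_s$, $s\in\Lambda$, be holomorphic one-forms on a connected Riemann surface with base point $z_0$. Successive integration gives a unique formal solution of
\begin{equation}\label{eq:formal}
du=\sum_{s\in\Lambda}u^{1+s}\omega_s
\end{equation}
of the form $U(z,c)=c+\sum_{s\in\Lambda}U_s(z)c^{1+s}$ with $U(z_0,c)=c$. Its coefficients continue analytically along every path. Write $\vartheta=c\,\partial_c$.

\begin{lemma}\label{lem:formal}
Let $s_1<s_2$ be the two smallest exponents with $\omega_s\ne0$. Suppose that the periods of $\omega_{s_1},\omega_{s_2}$ over some pair of loops form a nonsingular matrix. Then $P(U,\vartheta U,\dots,\vartheta^rU)\ne0$ for every nonzero complex polynomial $P$.
\end{lemma}

\subsection{A test by beta integrals}
Our planar systems will have the form
\begin{equation}\label{eq:planar}
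z\frac{dy}{dz}=y\,G(z,y),\qquad G=\alpha w-\gamma+\sum_{s\in\Lambda}G_s(w)\,y^s,\qquad w=\frac1{1-z}.
\end{equation}
Here $\alpha,\gamma\in\mathbb C$ and each $G_s$ is a Laurent polynomial. The function $G$ is rational in $(z,y,y^\kappa)$ and regular at $(\frac12,0,0)$. We identify \eqref{eq:planar} with the vector field $z\partial_z+yG\partial_y$. With $y$ in the slit plane and the poles removed, its domain is connected. We write $G_0=\alpha w-\gamma$.

Call $s$ \emph{nonresonant} if none of
\[
s(\alpha-\gamma),\qquad 1-s\alpha,\qquad s\gamma
\]
is a positive integer. For such $s$, define a linear functional on Laurent polynomials by
\begin{equation}\label{eq:moments}
\langle1\rangle_s=1,\qquad (s\alpha+k)\langle w^{k+1}\rangle_s=(s\gamma+k)\langle w^k\rangle_s\quad(k\in\mathbb Z).
\end{equation}

\begin{lemma}\label{lem:test}
Let $s_1<s_2$ be the two smallest positive exponents with $G_s\ne0$. Suppose that
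\begin{enumerate}
\item[(i)] $s_1$ and $s_2$ are nonresonant;
\item[(ii)] $(s_2-s_1)\alpha$ and $(s_2-s_1)\gamma$ are not both integers;
\item[(iii)] $\langle G_{s_1}\rangle_{s_1}\ne0$ and $\langle G_{s_2}\rangle_{s_2}\ne0$.
\end{enumerate}
Then \eqref{eq:planar} is not exactly solvable.
\end{lemma}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:formal}]
The continuation of $U$ around a loop again solves \eqref{eq:formal}. It therefore equals $U(z,g(c))$ for a formal series $g(c)=c+\sum_s g_sc^{1+s}$. These series form a group $\mathcal G$ under composition. We first show that $\mathcal G$ has elements whose first nonzero $g_s$ has arbitrarily large index.

Each $g$ is the time-one map of a unique formal vector field $\log g$. This is a series in the fields $e_s=c^{1+s}\partial_c$, which satisfy
\[
[e_s,e_{s'}]=(s'-s)e_{s+s'}.
\]
Modulo the $e_s$ with $s>s_2$, the fields $e_{s_1}$ and $e_{s_2}$ commute. To this order \eqref{eq:formal} is therefore solved by an exponential, and
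\[
\log g=\Big(\oint\omega_{s_1}\Big)e_{s_1}+\Big(\oint\omega_{s_2}\Big)e_{s_2}+(\text{terms with }s>s_2).
\]
Let $g,\tilde g$ come from the two given loops, ordered so that $\log g$ has a nonzero $e_{s_1}$ term. By the Baker--Campbell--Hausdorff formula, the logarithm of their commutator begins with $\pm(s_2-s_1)\Delta\,e_{s_1+s_2}$, where $\Delta\ne0$ is the determinant of the periods. Repeated commutators with $g$ then have leading index $s_2+ks_1$, for every $k\ge1$.

Now suppose that $P(U,\dots,\vartheta^rU)=0$, with $P\ne0$ of least total degree. The series $(\partial_jP)(U,\dots,\vartheta^rU)$, $0\le j\le r$, are then not all zero. Let $c^\nu$ be the lowest power occurring in any of them, and let $p_j(z)$ be its coefficient in the $j$th one. By analytic continuation, $U(z,g(c))$ satisfies the same equation for every $g\in\mathcal G$. If $g$ has leading index $s$, then
\[
U(z,g(c))=U(z,c)+g_sc^{1+s}+\cdots.
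\]
Expand $P$ about $U$. The terms that are at least quadratic in the difference have order at least $2+2s$. If $1+s>\nu$, the coefficient of $c^{\nu+1+s}$ therefore gives
\[
\sum_{j=0}^rp_j(z)(1+s)^j=0 .
\]
This holds for infinitely many $s$, although the $p_j$ are not all zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Take $z_0=\frac12$ and substitute $y=\phi u$, where $\phi=z^{\alpha-\gamma}(1-z)^{-\alpha}$. This gives \eqref{eq:formal} with
\[
\omega_s=\phi^sG_s(w)\,\frac{dz}z
\]
on the Riemann surface of the pair $(\log z,\log(1-z))$. The pair $(u,u^\kappa)$ solves a holomorphic system with an equilibrium at the origin. Hence, for $z$ near $z_0$ and small $c>0$, the solution with $u(z_0)=c$ is a convergent power series in $c$ and $c^\kappa$. Collecting powers of $c$ gives $U$.

If \eqref{eq:planar} were exactly solvable, this solution would be differentially algebraic by Lemma~\ref{lem:inherit}(1). By Lemma~\ref{lem:closure}, the functions $\vartheta^jU$ would satisfy a polynomial relation. By uniqueness of expansions as $c\downarrow0$, so would their series. It remains to check the hypothesis of Lemma~\ref{lem:formal}.

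Let $\lambda$ be the Pochhammer contour, the commutator of loops about $0$ and $1$. It is closed on our surface. The identity
\[
d(\phi^sw^k)=\phi^s\big[(s\alpha+k)w^{k+1}-(s\gamma+k)w^k\big]\frac{dz}z
\]
shows that $\oint_\lambda\omega_s=\langle G_s\rangle_s\oint_\lambda\phi^s\,dz/z$ for nonresonant $s$. By Pochhammer's formula \cite[\S5.12]{NIST}, the last integral is a nonzero multiple of
\[
\frac1{\Gamma(1-s(\alpha-\gamma))\,\Gamma(s\alpha)\,\Gamma(1-s\gamma)} .
\]
By (i) and (iii), both $\omega_{s_1}$ and $\omega_{s_2}$ have nonzero periods over $\lambda$. Conjugating $\lambda$ by a suitably oriented loop about $1$ multiplies the period of $\omega_s$ by $e^{2\pi is\alpha}$. A loop about $\infty$ gives the factor $e^{2\pi is\gamma}$. By (ii), one of these factors takes different values at $s_1$ and $s_2$. That conjugate and $\lambda$ have a nonsingular period matrix.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{sec:any}

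\subsection{Overview}
Near $X=0$ the entropy dominates the loss, and very large singular values exert no force on the others. This reduces the theorem to the entropy flow of width four. The function $\psi$ is regular on the positive axis, but it has poles at the nontrivial $N$th roots of unity. For $N\ge3$ we magnify a collision of two pairs of singular values at such a pole. For $N=2$ we use a wall of the chamber.

\begin{lemma}\label{lem:reduce}
If $d\ge4$ and \eqref{eq:flow} is exactly solvable for some admissible $E$, then \eqref{eq:ent} is exactly solvable at width four.
\end{lemma}

\begin{lemma}\label{lem:deep}
For $N\ge3$, the flow \eqref{eq:ent} is not exactly solvable at width four.
\end{lemma}

\begin{lemma}\label{lem:shallow}
For $N=2$, the flow \eqref{eq:ent} is not exactly solvable at width four.
\end{lemma}

These three lemmas together prove Theorem~\ref{thm:any}.

\subsection{Proofs of Lemmas}

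\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Work on a component of $\mathfrak M_d$ where \eqref{eq:flow} is exactly solvable, and put $X=\varepsilon Y$. We have $\mathcal A_{N,\varepsilon Y}=\varepsilon^{2-2/N}\mathcal A_{N,Y}$, and $S_N(\varepsilon Y)-S_N(Y)$ is independent of $Y$. Thus
\[
\varepsilon^{2/N}\dot Y=-\mathcal A_{N,Y}\,d_Y\big[E(\varepsilon Y)-\beta^{-1}S_N(Y)\big].
\]
By admissibility and Lemma~\ref{lem:inherit}(4), the flow with $E=0$ is exactly solvable. By Lemma~\ref{lem:sv}, so is \eqref{eq:ent} at width $d$.

Next put $a_i=\tilde a_i/\varepsilon$ for $i>4$. The function $\psi$ is analytic at $0$ and $\infty$, and $\psi(0)=0$. In the limit $\varepsilon\downarrow0$, the $\tilde a_i$ are therefore constant and $a_1,\dots,a_4$ obey \eqref{eq:ent} at width four. Apply Lemma~\ref{lem:inherit}(4) and (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Let $\mu=e^{2\pi i/N}$, which is not real. In $\mathbb C^4$ put
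\[
a_j=1+\varepsilon u_j,\qquad a_{2+j}=\mu^{-1}(1+\varepsilon v_j)\quad(j=1,2),\qquad t=\varepsilon^2\tau .
\]
Near a zero $r_0$ of $\Phi$ we have $\psi(r)=r_0/(r-r_0)+O(1)$, while $\psi$ is regular at $1$. As $\varepsilon\to0$, the system therefore converges, locally uniformly where all $u_j\ne v_k$, to
\[
u_j'=\partial_{u_j}\log W,\qquad v_j'=\mu\,\partial_{v_j}\log W,\qquad W=\prod_{j,k}(u_j-v_k).
\]
Introduce
\[
\xi_0=\tfrac14(u_1+u_2-v_1-v_2)^2,\qquad \xi_1=\tfrac14(u_1-u_2)^2,\qquad \xi_2=\tfrac14(v_1-v_2)^2 .
\]
Heron's identity gives $W=\sum_k\xi_k^2-2\sum_{k<l}\xi_k\xi_l$. By the chain rule,
\[
\xi_k'=\frac{4m_k}W\,\xi_k\,(2\xi_k-\xi_0-\xi_1-\xi_2),\qquad (m_0,m_1,m_2)=(1+\mu,1,\mu).
\]
The ratios $z=\xi_1/\xi_0$ and $y=\xi_2/\xi_0$ then satisfy \eqref{eq:planar} with
\[
G=\frac{(1+2\mu)(1-y)-z}{(2+\mu)(1-z)-\mu y}
=\frac{G_0-(\alpha-\gamma)wy}{1-\frac\alpha2wy},
\]
where
\[
\alpha=\frac{2\mu}{2+\mu},\qquad \gamma=-\frac1{2+\mu},\qquad \alpha-\gamma=\frac{1+2\mu}{2+\mu}.
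\]
By Lemma~\ref{lem:inherit}(4) and (3), it suffices to show that this equation is not exactly solvable.

Each of $\alpha$, $\gamma$ and $\alpha-\gamma$ is the image of $\mu$ under a real M\"obius transformation, so none is real. This gives conditions (i) and (ii) of Lemma~\ref{lem:test} for $s_1=1$ and $s_2=2$. It also gives $\langle w^s\rangle_s\ne0$ for these exponents. Expanding $G$, we find
\[
G_s=(\alpha/2)^{s-1}w^s\Big(\frac\alpha2G_0-(\alpha-\gamma)\Big).
\]
Taking $k=s$ in \eqref{eq:moments} gives $\langle w^sG_0\rangle_s=\frac{\alpha-\gamma}{\alpha+1}\langle w^s\rangle_s$. Hence
\[
\langle G_s\rangle_s=-(\alpha/2)^{s-1}\,\frac{(\alpha-\gamma)(\alpha+2)}{2(\alpha+1)}\,\langle w^s\rangle_s\ne0,
\]
which is condition (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shallow}]
For $N=2$ the entropy flow is
\begin{equation}\label{eq:ent2}
\dot a_i=\sum_{k\ne i}\frac{a_i}{a_i+a_k}.
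\end{equation}
On the invariant subspace $a_1=a_2$, put $b=a_3/a_1$ and $c=a_4/a_1$. Then
\[
a_1\dot b=b(1-b)\Big[\frac1{2(1+b)}+\frac1{(b+c)(1+c)}\Big],
\]
and the same holds with $b$ and $c$ exchanged. For $y=c/b$ and $\zeta=(1-b)/(1-c)$ this gives
\[
a_1\frac{\dot y}y=\frac{2(b-c)}{(1+b)(1+c)},\qquad
a_1\frac{\dot\zeta}\zeta=-\frac{b-c}{(1+b)(1+c)}\Big(\frac32+\frac1{b+c}\Big).
\]
We also have $b+c=(1+y)(1-\zeta)/(1-y\zeta)$. With $z=3\zeta/5$ we obtain \eqref{eq:planar}, where
\[
G=-\frac{4(1+y)(1-\zeta)}{5-3\zeta+(3-5\zeta)y}=\frac{(1+y)G_0}{1-(1+2G_0)y},
\qquad G_0=\frac8{15}w-\frac43 .
\]
Thus $\alpha=8/15$ and $\gamma=4/3$. Conditions (i) and (ii) of Lemma~\ref{lem:test} hold for $s_1=1$ and $s_2=2$. The first two coefficients are
\[
G_1=2G_0+2G_0^2,\qquad G_2=2G_0+6G_0^2+4G_0^3 .
\]
The recursion \eqref{eq:moments} gives $\langle G_0\rangle_s=0$ and
\[
\langle G_0^2\rangle_1=-\frac{16}{23},\qquad
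\langle G_0^2\rangle_2=-\frac{16}{31},\qquad
\langle G_0^3\rangle_2=\frac{512}{713}.
\]
So $\langle G_1\rangle_1=-32/23$ and $\langle G_2\rangle_2=-160/713$. The planar equation is therefore not exactly solvable. Lemma~\ref{lem:inherit}(2) and (3) finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:schatten}}\label{sec:schatten}

\subsection{Overview}
The two exceptional cases are integrated in Section~\ref{sec:exact}, and widths $d\ge4$ are covered by Theorem~\ref{thm:any}. Since $p\ge1$, we have $q>1$ unless $(N,p)=(2,1)$. It remains to show that \eqref{eq:a} is not exactly solvable when
\begin{equation}\label{eq:cases}
d\in\{2,3\},\qquad (N,d)\ne(2,2),\qquad q>1 .
\end{equation}
We restrict to the invariant plane $a_1=\dots=a_{d-1}$ and expand about the solution of rank $d-1$. Thus solvability is lost as soon as one dimension is added to the ray treated in~\cite{CKM}.

\subsection{Expansion at rank $d-1$}
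Put
\[
\eta=\frac2{dn},\qquad \theta=(d-1)\eta,\qquad z=\eta a_1^q,\qquad y=\frac{a_d}{a_1}.
\]
Then $\theta=4/3$ if $N=2$, and $0<\theta<1$ if $N\ge3$. Write
\[
\chi(y)=\frac{\psi(y)}y=\frac1{1-y}-\frac{Ny^{N-1}}{1-y^N}=1+\chi_1y+\chi_2y^2+\cdots,
\]
so that $\chi_j=-n$ if $N$ divides $j+1$, and $\chi_j=1$ otherwise. On the plane, \eqref{eq:a} reads
\[
\eta\,\dot a_1=1-z-\eta y\chi(y),\qquad \eta\,\dot a_d=y\big(\theta\chi(y)-zy^{q-1}\big).
\]
This gives \eqref{eq:planar} with $\kappa=q-1$, $\alpha=\theta/q$, $\gamma=1/q$, and
\begin{equation}\label{eq:T}
G=\frac{T-1}q,\qquad
T=\frac{\theta w\chi(y)+(1-w)y^{q-1}}{1-\eta wy\chi(y)}=\theta w+\sum_{s>0}T_s(w)y^s .
\end{equation}
By Lemma~\ref{lem:inherit}, it suffices to show that this equation is not exactly solvable. Every exponent $0<s<q$ is nonresonant, because $s(\theta-1)/q$, $1-s\theta/q$ and $s/q$ are all less than one.

The expansion of $T$ has the form
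\[
T=\theta w+A_1y+A_2y^2+O(y^3)+(1-w)y^{q-1}+O(y^q),
\]
where $A_1=\theta(\chi_1w+\eta w^2)$ and $A_2=\theta(\chi_2w+2\eta\chi_1w^2+\eta^2w^3)$. For nonresonant exponents, \eqref{eq:moments} gives
\begin{align}
\langle1-w\rangle_s&=1-\frac1\theta,\label{eq:m0}\\
\langle A_1\rangle_1&=\chi_1+\eta\,\frac{q+1}{q+\theta},\label{eq:m1}\\
\langle A_2\rangle_2&=\chi_2+\eta\,\frac{q+2}{q+2\theta}\Big(2\chi_1+\eta\,\frac{q+1}{q+\theta}\Big).\label{eq:m2}
\end{align}
The number \eqref{eq:m0} is nonzero. The number \eqref{eq:m1} is positive for $N\ge3$. For $N=2$ it equals $-1+2(q+1)/(3q+4)$, which is negative.

\subsection{The case $q\ne2$}
We verify the hypotheses of Lemma~\ref{lem:test}. In each case below we have $0<s_1<s_2<q$. So (i) holds, and (ii) holds because $0<(s_2-s_1)\gamma<1$.

\emph{Case $1<q<3$.} The two smallest exponents are $1$ and $q-1$. Condition (iii) follows from \eqref{eq:m0} and \eqref{eq:m1}.

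\emph{Case $q>3$.} The two smallest exponents are $1$ and $2$, and $T_2=A_2$. We determine the sign of \eqref{eq:m2} for all $q\ge3$. For $N\ge4$ every term is positive. For $N=3$ we have $\chi_2=-2$ and $\eta\le\frac12\le\theta$, so
\[
\langle A_2\rangle_2\le-2+\tfrac58\big(2+\tfrac47\big)<0 .
\]
For $N=2$,
\[
\langle A_2\rangle_2=\frac{q^2+8q+8}{(3q+4)(3q+8)}>0 .
\]

\emph{Case $q=3$.} The exponents are again $1$ and $2$, but now $T_2=A_2+1-w$. For $N=2$ the numbers \eqref{eq:m0} and \eqref{eq:m2} are both positive. For $N=3$ they are both negative. For $N\ge4$ their sum is
\[
2-n+\frac{30(n+1)}{(3n+1)(3n+2)}\quad(d=2),\qquad\quad
2-\frac{3n}4+\frac{20}{9n+4}\quad(d=3).
\]
Both expressions decrease with $n$. They are positive at $n=3$ and negative at $n=4$, so neither vanishes at an integer $n\ge3$.

\subsection{The case $q=2$}
Here $p=4/N$, so $N\le4$, and five pairs $(N,d)$ satisfy \eqref{eq:cases}. The exponent $s=2$ is resonant. We remove it by a change of variable and use $s=3$ instead. Expanding \eqref{eq:T} and using $\chi_1^2=1$ gives
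\begin{align*}
T_1&=\eta\theta w^2+(\theta\chi_1-1)w+1,\\
T_2&=\eta^2\theta w^3+\eta(2\theta\chi_1-1)w^2+(\theta\chi_2+\eta)w,\\
T_3&=\eta^3\theta w^4+\eta^2(3\theta\chi_1-1)w^3+\eta(2\theta\chi_2+\theta+\eta-\chi_1)w^2+(\theta\chi_3+\eta\chi_1)w .
\end{align*}
Substitute $y=\tilde y+h(w)\tilde y^3$, with $h=h_2w^2+h_1w+h_0+h_{-1}w^{-1}$. This is an algebraic change of variable, and the equation for $\tilde y$ again has the form \eqref{eq:planar}. Its first three coefficients are
\[
T_1,\qquad T_2-\mathcal Dh,\qquad T_3-hT_1,
\]
where $\mathcal D$ is the linear operator with $\mathcal Dw^k=2(k+\theta)w^{k+1}-2(k+1)w^k$. The equation $\mathcal Dh=T_2$ is triangular, and its solution is listed below. The last column uses the recursion $(2k+3\theta)\langle w^{k+1}\rangle_3=(2k+3)\langle w^k\rangle_3$.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{c|cc|cccc|c|c}
(N,d)&\theta&\eta&h_2&h_1&h_0&h_{-1}&\langle T_1\rangle_1&\langle T_3-hT_1\rangle_3\\ \hline
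(2,3)&\frac43&\frac23&\frac4{45}&-\frac{43}{105}&\frac{19}{140}&\frac{57}{140}&-\frac3{20}&-\frac{191}{560}\\
(3,2)&\frac12&\frac12&\frac1{40}&\frac1{20}&-\frac3{10}&\frac35&\frac35&\frac9{35}\\
(3,3)&\frac23&\frac13&\frac1{72}&\frac7{120}&-\frac{23}{40}&\frac{69}{40}&\frac78&\frac{1437}{2560}\\
(4,2)&\frac13&\frac13&\frac1{126}&-\frac1{42}&\frac67&-\frac97&-\frac47&-\frac83\\
(4,3)&\frac49&\frac29&\frac4{891}&\frac1{1287}&\frac{431}{572}&-\frac{3879}{2860}&\frac1{44}&-\frac{429131}{125840}
\end{array}
\]
We now have $s_1=1$ and $s_2=3$. The exponent $3$ is nonresonant because $3(\theta-1)/2\le\frac12$, $1-3\theta/2<1$ and $3\gamma=\frac32$. The number $(s_2-s_1)\alpha=\theta$ is not an integer. The last two columns give condition (iii). Lemma~\ref{lem:test} applies, and all the cases in \eqref{eq:cases} are settled. \qed

\subsection{Infinite depth}\label{sec:inf}
We prove Remark~\ref{rem:inf}. Put $x_i=\log\sigma_i$ and $L(\delta)=\coth\delta-1/\delta$. After a translation of $x$ and a rescaling of time, the flow at $N=\infty$ is
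\[
\dot x_i=-e^{px_i}+\sum_{k\ne i}\big(1+L(x_i-x_k)\big).
\]
Restrict to $x_1=\dots=x_{d-1}=x$, and write $x_d=-1/u$ with $u>0$ small. Then $\delta=x-x_d$ satisfies $1/\delta=u/(1+xu)$. Up to terms that vanish to infinite order at $u=0$,
\[
\frac{du}{dx}=\frac{(d-1)u^2/\delta}{d-e^{px}-1/\delta}
=(d-1)\big[mu^3+(m^2-xm)u^4+\cdots\big],\qquad m=\frac1{d-e^{px}} .
\]
The equation is smooth up to $u=0$ wherever $m$ is finite. So the formal solution is the Taylor series of the true solution, and it inherits any polynomial relation among the $\vartheta^jU$.

All coefficients are holomorphic away from the poles $(\log d+2\pi ij)/p$, $j\in\mathbb Z$. By periodicity, the residues of $m$ and $m^2$ do not depend on $j$, and the first is nonzero. The residue of $xm$ does depend on $j$. Loops around two different poles therefore give a nonsingular period matrix, and Lemmas~\ref{lem:inherit} and~\ref{lem:formal} apply. \qed

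\section{Exact Solutions Off the Diagonal}\label{sec:exact}

\subsection{Overview}
When $p=2/N$ we have $q=1$, and the field \eqref{eq:a0} is a dilation plus a multiple of the entropy field \eqref{eq:ent}. If a first integral of \eqref{eq:ent} is homogeneous of degree $k$ in $a$, it is therefore multiplied by $e^{-2kt}$ under \eqref{eq:a0}. The functions $B$, $I_{ij}$ and $H$ have degrees $d(d-2)/2$, $1/4$ and $2-N$. We show that \eqref{eq:ent} conserves them. By continuity, it suffices to compute where they are nonzero.

\subsection{Proof of Theorem~\ref{thm:laws}}
Summing \eqref{eq:a0} and using $\psi(r)+\psi(1/r)=n$ gives $\dot R=-2R$.

(1) Here $a_i=\sigma_i$. Let $Y_{ijk}=(a_i+a_j)(a_i+a_k)(a_j+a_k)$. Along \eqref{eq:ent2},
\begin{align*}
\frac d{dt}\log|a_i-a_j|&=\frac1{a_i+a_j}+\sum_{k\ne i,j}\frac{a_k(a_i+a_j)}{Y_{ijk}},\\
\frac d{dt}\log(a_i+a_j)&=\frac1{a_i+a_j}+\sum_{k\ne i,j}\frac{a_k(a_i+a_j)+2a_ia_j}{Y_{ijk}} .
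\end{align*}
Subtract the second line from twice the first and sum over $i<j$. The numerators $a_ka_i+a_ka_j-2a_ia_j$ cancel over the three pairs in each triple. What remains is $\sum_{i<j}(a_i+a_j)^{-1}$, which equals $\frac12\frac d{dt}\log\prod_ia_i$. So $B$ is conserved.

(2) Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $a_1,a_2,a_3$, and let $Y=Y_{123}$. At width three, \eqref{eq:ent2} becomes
\[
Y\dot a_i=a_i(e_1^2-a_i^2).
\]
It follows that
\begin{align*}
Y\frac d{dt}\log|a_i^{-2}-a_j^{-2}|&=-2e_1^2,\\
Y\frac d{dt}\log e_3&=2e_1^2+2e_2,\\
Y\frac d{dt}\log Y&=e_1^2+5e_2 .
\end{align*}
The combination with weights $1,\frac54,-\frac12$ vanishes. So $I_{ij}$ is conserved.

(3) Put $r=a_1/a_2$ and $\Pi(r)=(n-1)(r^{n+1}-1)-(n+1)(r^n-r)$. Then $H=a_2^{1-n}r^{-n}\Pi(r)$. Along \eqref{eq:ent},
\[
a_2\frac d{dt}\log a_2=\frac{n\Phi-r\Phi'}\Phi,\qquad
a_2\frac d{dt}\log r=\frac{(1+r)\Phi'-n\Phi}\Phi .
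\]
Substituting $\Phi=(r^{n+1}-1)/(r-1)$ verifies the identities
\[
\Pi=(r-1)^2\big((1+r)\Phi'-n\Phi\big),\qquad
r\Pi'-n\Pi=(n-1)(r-1)^2(n\Phi-r\Phi').
\]
Hence $\frac d{dt}\log|r^{-n}\Pi|=(n-1)\frac d{dt}\log a_2$, and $H$ is conserved. \qed

\subsection{The solvable cases of Theorem~\ref{thm:schatten}}
By Lemma~\ref{lem:sv}, we need $d-1$ independent first integrals for the singular values.

Let $(N,d,p)=(2,3,1)$. At the equilibrium, the differentials of $R$, $I_{12}$ and $I_{23}$ are nonzero multiples of $\sum_id\sigma_i$, $d\sigma_1-d\sigma_2$ and $d\sigma_2-d\sigma_3$. These three functions are therefore local coordinates. By Theorem~\ref{thm:laws}, the functions
\[
I_{12}^4/R\qquad\text{and}\qquad I_{23}^4/R
\]
are independent algebraic first integrals.

Let $(N,d)=(2,2)$, and put $r=a_2/a_1\in(0,1)$ and $z=a_1^p$ in \eqref{eq:a}. Then
\[
\dot r=a_1^{p-1}\,r(1-r^{p-1}),\qquad \dot z=p\,a_1^{p-1}\Big(\frac1{1+r}-z\Big).
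\]
For $p=1$ the ratio $r$ is a first integral. For $p>1$ the equation for $z(r)$ is linear, and
\[
zM(r)-\int_0^r\frac{M'(u)}{1+u}\,du,\qquad M(r)=\frac{r^p}{(1-r^{p-1})^{p/(p-1)}},
\]
is a first integral. It is differentially algebraic by Lemma~\ref{lem:closure}. This completes the proof of Theorem~\ref{thm:schatten}. \qed

\section{Discussion}\label{sec:disc}

\subsection{Overview}
For Schatten energies with $p\ge1$, the solution in \cite[Theorem~1.7]{CKM} extends to a complete integration only in the two cases of Theorem~\ref{thm:schatten}. This adds a second contrast with random matrix theory to the absence of repulsion found in~\cite{CKM}. The noiseless Dyson flow is solvable in every dimension, while the entropy flow of the DLN is not solvable at any width $d\ge4$.

\subsection{General energies at width three}
Some admissible energy has an exactly solvable flow when $d=2$ or $(N,d)=(2,3)$. For $d=2$ and $N\ge3$, one may take $E_{2/N}$, with the first integral $HR^{N-2}$. No such energy exists when $d\ge4$. For $d=3$ and $N\ge3$, Theorem~\ref{thm:schatten} covers the Schatten energies with $p\ge1$, but we have not settled the question for general admissible energies. By the proof of Lemma~\ref{lem:reduce}, it is equivalent to the question for $E=0$.

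\subsection{Partial integrability}
Our negative results concern complete sets of differentially algebraic first integrals. They do not exclude special solutions, convergent series, or integral representations whose dependence on parameters is not differentially algebraic. Nor do they exclude single first integrals. Indeed, for $N=2$ and $p=1$ the function $B^2/R^{d(d-2)}$ is conserved at every width. It would be interesting to find a geometric reason for the appearance of the Bures--Hall density, and to decide whether it has an analogue when $N\ge3$ and $d\ge3$.

\begin{thebibliography}{99}

\bibitem{ALMP} P.~B. Acosta-Hum\'anez, J.~T. L\'azaro, J.~J. Morales-Ruiz and C.~Pantazi, \emph{Differential Galois theory and non-integrability of planar polynomial vector fields}, arXiv:1707.04446.

\bibitem{ACH} S.~Arora, N.~Cohen and E.~Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, International Conference on Machine Learning, 2018, 244--253.

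\bibitem{BRTW} B.~Bah, H.~Rauhut, U.~Terstiege and M.~Westdickenberg, \emph{Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers}, Inf. Inference \textbf{11} (2022), 307--353.

\bibitem{CD} G.~Casale and D.~Davy, \emph{Sp\'ecialisation du groupo\"\i de de Galois d'un champ de vecteurs}, arXiv:2004.09122.

\bibitem{CW} G.~Casale and J.-A. Weil, \emph{Galoisian methods for testing irreducibility of order two nonlinear differential equations}, arXiv:1504.08134.

\bibitem{CKM} A.~Chen, T.~Kotwal and G.~Menon, \emph{Entropic regularization in the Deep Linear Network}, arXiv:2512.06137.

\bibitem{CM} C.~Cuenca and C.~McSwiggen, \emph{The rectangular finite free heat flow}, arXiv:2606.06859.

\bibitem{Hall} M.~J.~W. Hall, \emph{Random quantum correlations and density operator distributions}, Phys. Lett. A \textbf{242} (1998), 123--129.

\bibitem{Huang} C.-P. Huang, \emph{A model of invariant control system using mean curvature drift from Brownian motion under submersions}, Quart. Appl. Math. \textbf{81} (2023).

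\bibitem{Hurwitz} A.~Hurwitz, \emph{Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique}, Ann. Sci. \'Ecole Norm. Sup. (3) \textbf{6} (1889), 327--332.

\bibitem{IY} Yu.~Ilyashenko and S.~Yakovenko, \emph{Lectures on Analytic Differential Equations}, Graduate Studies in Mathematics 86, American Mathematical Society, 2008.

\bibitem{MY} G.~Menon and T.~Yu, \emph{An entropy formula for the Deep Linear Network}, arXiv:2509.09088.

\bibitem{MRS} J.~J. Morales-Ruiz, J.-P. Ramis and C.~Sim\'o, \emph{Integrability of Hamiltonian systems and differential Galois groups of higher variational equations}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{40} (2007), 845--884.

\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{SMG} A.~M. Saxe, J.~L. McClelland and S.~Ganguli, \emph{Exact solutions to the nonlinear dynamics of learning in deep linear neural networks}, International Conference on Learning Representations, 2014.

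\bibitem{Singer} M.~F. Singer, \emph{Liouvillian first integrals of differential equations}, Trans. Amer. Math. Soc. \textbf{333} (1992), 673--688.

\end{thebibliography}

\end{document}
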